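# The optimal rate of distributed optimization with local domains under Slater's condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study distributed convex optimization with local domains and private constraint sets on a structurally balanced signed network. The local functions are smooth, the domains have bounded size and overlap, and the sets are bounded and contain a known point with relative margin $\rho$. We give a projected primal-dual algorithm whose output is exactly feasible and whose error per component is bounded independently of the network size. On every such network in which all components are shared, its worst-case error is optimal up to a constant among algorithms that access the sets through optimization oracles, when the component dimension is unrestricted. For convex functions the rate after $k$ rounds is $k^{-1}$. For strongly convex functions the worst-case rate has a phase transition in $\rho$. It is $k^{-2}$ above an explicit threshold, $k^{-2}\ln k$ at the threshold, and $k^{-\alpha}$ below it, where $\alpha\in(1,2)$ varies continuously with $\rho$.

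**Key Words:** distributed optimization, local domains, signed network, Slater's condition, primal-dual method, lower bounds.

## 1 Introduction

In resource allocation, network flow and predictive control, agents minimize a sum of private functions subject to private constraints [1, 2]. Each agent typically uses only a few components of the variable, called its local domain [3, 4]. Ren, Li, Xi, Pan and Shao [5] considered this setting on signed networks [6] and proved that a projected primal-dual iteration converges under an interior-point condition. Their motivation for local domains was scalability, since the cost of one iteration does not grow with the network. They gave no rate, so it remained to decide whether the number of iterations is scalable too.

Existing theory does not settle this. Optimal rates are known without private constraints [7] and with affine ones [8]. For general convex sets and strongly convex functions, accelerated primal-dual methods have error $O(k^{-2})$ [9, 10], with a constant that contains the squared Euclidean norm of an optimal multiplier. Lower bounds in terms of this norm are given in [11]. However, the usual consequence of Slater's condition is a bound on the *sum* of the multipliers [12]. With $n$ components and a fixed margin, the squared norm need not be $O(n)$ (Remark 1). The locality results [13, 14] require uniformly independent constraints, and those of [15] for linear programs concern packing and covering problems.

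We determine the optimal rate when each agent holds at most $s$ components, each component has at most $v$ holders, the functions are smooth, and the bounded constraint sets contain a known point with relative margin $\rho$ (Assumptions 1–3). Put

$$b=(s-1)(v-1),\qquad \beta=\frac{1-\rho}{1+\rho},\qquad \rho^*=\frac{\sqrt b-1}{\sqrt b+1},\qquad \alpha=\frac{\ln b}{\ln (b\beta)}\quad(\text{if } b\beta>1). \tag{1}$$

First, we give an algorithm with exactly feasible output and error $O(\Psi(1+\mu k)/k)$, where $\mu\ge0$ is the strong convexity modulus and $\Psi$ is a combinatorial function of the network (Theorem 1). Second, we prove a matching lower bound for randomized oracle algorithms in high dimension, on every network in which all components are shared (Theorem 2). Third, we evaluate $\Psi$ (Theorem 3). The optimal error per component, in the worst case over networks, has the following order.

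| $\mu=0$ | fixed $\mu>0$, $\rho>\rho^*$ | fixed $\mu>0$, $\rho=\rho^*$ | fixed $\mu>0$, $\rho<\rho^*$ |
|---|---|---|---|
| $k^{-1}$ | $k^{-2}$ | $k^{-2}\ln k$ | $k^{-\alpha}$, $1<\alpha<2$ |

Thus the Slater margin determines the exponent of convergence, which to our knowledge has not been observed before. For $s\ge3$, the exponent $\alpha$ cannot be improved even for quadratic programs with scalar components and unrestricted messages between neighbors (Theorem 4).

Several ingredients have earlier sources. The basic iteration is a linearized augmented Lagrangian method [2, 5] with a growing penalty [10]. Weighting the primal metric by the dual variable is related to Sherman's area convexity [16], and the logarithmic cost of an unknown multiplier size is familiar from online learning [17]. Restoring feasibility by moving toward a Slater point goes back to Robinson [18]; we let the amount of movement vary over the network. The two-agent chain with hidden directions in Section 5 follows [19, 20].

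Section 2 states the problem and Section 3 the algorithm. Sections 4 and 5 prove the upper and lower bounds. Section 6 derives explicit rates, and Section 7 concludes.

*Notations:* $|\cdot|$ denotes the Euclidean norm of a vector or the cardinality of a set, and $\mathbf P_\Omega$ is the Euclidean projection onto $\Omega$. We write $x_+=\max\{x,0\}$ and $\ln_+x=(\ln x)_+$. The constants $C,c>0$ may change from line to line and depend only on $s,v,\rho$. The symbol $\asymp$ means equality up to such constants.

## 2 Preliminaries and Problem Formulation

### 2.1 Preliminaries

Let $G(V,E)$ be an undirected graph on $N$ agents with edge signs $a_{ij}=\pm1$. It is structurally balanced if there are $\sigma_i=\pm1$ with $a_{ij}=\sigma_i\sigma_j$ on every edge [6]. Unsigned networks are the case $\sigma_i\equiv1$.

The variable has $n$ components $x_p\in\mathbb R^d$. Agent $i$ *holds* the components indexed by $S_i\subseteq\{1,\dots,n\}$. Let $V_p$ be the set of holders of $p$, and let $G_p(V_p,E_p)$ be the subgraph they induce.

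Two components are *adjacent* if they have a common holder, and distances between components refer to this adjacency. Let $\mathcal N[p]$ consist of $p$ and the components adjacent to it. Throughout, $|S_i|\le s$ and $|V_p|\le v$, with $s,v\ge2$. Hence $|\mathcal N[p]|\le sv$, and at most $2b^j$ components lie at distance $j$ from a given one.

A *ranking* is a total order of the components. Given a ranking, let $\pi(p)$ be the highest element of $\mathcal N[p]$. We call $p$ a *root* if $\pi(p)=p$. Otherwise $p$ is a *child* of $\pi(p)$, written $p\to\pi(p)$. This defines a forest. The *loads* of the ranking are given by

$$\ell_p=1+\beta\sum_{q\to p}\ell_q. \tag{2}$$

For $\tau\ge1$, define

$$H_\tau(x)=x\min\{1,x/\tau\},\qquad \Psi(\tau)=\max_{\text{rankings}}\ \sum_{p=1}^nH_\tau(\ell_p). \tag{3}$$

**Lemma 1.** *For every ranking the following hold.*

*(a) If $q\to p$ and $p$ is not a root, no agent holds all of $q,p,\pi(p)$.*

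*(b) If $\ell'_p=1+\sum_{q\to p}\beta_q\ell'_q$ for some numbers $\beta_q$, then for all $u\in\mathbb R^n$,*

$$\sum_pu_p=\sum_{\text{roots}}\ell'_pu_p+\sum_{\text{non-roots}}\ell'_p\,(u_p-\beta_pu_{\pi(p)}).$$

*(c) $\sum_p\ell_p\ln(1+\ell_p/\tau)\le C\Psi(\tau)$.*

*Moreover, $n/\tau\le\Psi(\tau)\le n/(1-\beta)$, and $\Psi(\tau')\ge(\tau/\tau')\Psi(\tau)$ for $\tau'\ge\tau$.*

*Proof.* In (a), such an agent would place $\pi(p)$ in $\mathcal N[q]$, although $\pi(p)$ outranks $p=\pi(q)$. In (b), the coefficient of each $u_p$ on the right is $1$.

For (c), equation (2) writes $\ell_p$ as a sum of at most $sv$ positive terms $x_j$. By convexity, $\ell_p\ln(\ell_p/\tau)\le\sum_jx_j\ln(x_j/\tau)+\ell_p\ln(sv)$. Applying this when $\ell_p>\tau$, we get for every $p$

$$\ell_p\ln_+(\ell_p/\tau)\le\beta\sum_{q\to p}\ell_q\ln_+(\ell_q/\tau)+H_\tau(\ell_p)\ln(sv).$$

Summation gives $(1-\beta)\sum_p\ell_p\ln_+(\ell_p/\tau)\le\Psi(\tau)\ln(sv)$. Now use $\ln(1+x)\le\min\{1,x\}+\ln_+x$.

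The last claims follow from $\ell_p\ge1$, from $\sum_p\ell_p\le n+\beta\sum_p\ell_p$, and from $H_{\tau'}\ge(\tau/\tau')H_\tau$. □

### 2.2 Problem Formulation

The agents solve

$$\min_x\ f(x)=\sum_{i=1}^Nf_i(x_{S_i})\quad\text{s.t.}\quad x_{S_i}\in\Omega_i,\ i\in V, \tag{4}$$

where $f_i$ and the closed convex set $\Omega_i$ are private to agent $i$. Let $x^*$ be a solution and $f^*=f(x^*)$.

**Assumption 1.** *$G$ is structurally balanced, and agent $i$ knows $\sigma_i$. Every $G_p$ is connected. Also $1\le|S_i|\le s$ and $1\le|V_p|\le v$.*

**Assumption 2.** *On $\Omega_i$, the function $f_i$ is $\mu$-strongly convex with $0\le\mu\le1/4$, its gradient is $1$-Lipschitz, and $|\nabla_{x_p}f_i|\le1$ for $p\in S_i$.*

**Assumption 3.** *There are $\rho\in(0,1)$ and a norm on $\mathbb R^d$ with $|x|\le\|x\|\le2|x|$, whose unit ball $\mathbb B$ satisfies $(\rho\mathbb B)^{S_i}\subseteq\Omega_i\subseteq\mathbb B^{S_i}$ for all $i$.*

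The numerical constants in Assumption 2 are obtained by rescaling $f$, and $\mu=0$ means ordinary convexity. Assumption 3 is Slater's condition in quantitative form, with the known interior point moved to the origin. For $d=1$ and the usual norm, it says that $\Omega_i$ lies between two concentric boxes. The agents know $s,v,\mu,\rho$.

A *$k$-round oracle algorithm* has $k+1$ phases separated by $k$ communication rounds. In each phase, each agent $i$ makes at most $Q$ adaptive oracle calls. A call returns the minimizer over $\Omega_i$ of a continuous strictly convex function chosen by the agent, so projections and proximal steps are included. There is no other access to the sets.

For the lower bound we allow such algorithms considerable freedom. They may be randomized and may know the network and all $f_i$. In each round all agents may broadcast all their information, and the output may depend on all oracle answers.

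## 3 Algorithm Design

As in [5], agent $i$ keeps a vector $x^i\in\sigma_i\Omega_i$ that estimates $\sigma_ix^*_{S_i}$. Put $X=\operatorname{col}\{x^i\}$ and $F(X)=\sum_if_i(\sigma_ix^i)$. A *link* is a triple $e=(p,i,j)$ with $(i,j)\in E_p$ and $i<j$. We write $e\ni i$ if $i$ is one of its two agents. Define $(BX)_e=x^i_p-a_{ij}x^j_p$. Problem (4) is equivalent to minimizing $F$ subject to the local constraints and $BX=0$. The multipliers are $\Lambda=\operatorname{col}\{\lambda_e\}$.

Fix a horizon $K\ge1$ and set

$$w_t=1+\frac{\mu t}{6sv},\qquad W=\sum_{t=0}^{K-1}w_t,\qquad T=6\sqrt s\,w_K.$$

A link raises its gain when its multiplier exceeds $T$, and its two agents shorten their steps accordingly:

$$m_e^t=\max\Big\{1,\ \max_{t'\le t}\frac{|\lambda_e^{t'}|}{T}\Big\},\qquad g_e^t=w_tm_e^t,\qquad \gamma_i^t=w_t+2\sum_{e\ni i}g_e^t. \tag{5}$$

With $\Gamma^t=\operatorname{diag}(g_e^tI_d)$, the iteration is

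$$x^{i,t+1}=\mathbf P_{\sigma_i\Omega_i}\Big\{x^{i,t}-\frac1{\gamma_i^t}\big[\nabla F(X^t)+B^\top(\Lambda^t+\Gamma^tBX^t)\big]_i\Big\}, \tag{6}$$

$$\lambda_e^{t+1}=\lambda_e^t+g_e^t(BX^{t+1})_e. \tag{7}$$

A second stage removes the remaining disagreement by shrinking each component toward the origin. The shrinkage caused by one disagreement decays by the factor $\beta$ per unit distance.

**Algorithm 1**

1. **Initialization:** Set $X^0=0$ and $\Lambda^0=0$.
2. **Primal-dual stage:** Run (5)–(7) for $t=0,\dots,K-1$. Set $\bar X=W^{-1}\sum_{t<K}w_tX^{t+1}$.
3. **Comparison:** The holders of $p$ exchange the vectors $\sigma_i\bar x^i_p$ within $G_p$. Let $z_p$ be the vector of the holder with the smallest index. Let $\delta_p$ be twice the Euclidean diameter of these vectors.
4. **Propagation:** Set $\varphi_p^0=8/(1-\beta)$. For $j=0,\dots,K-1$, compute
$$\varphi_p^{j+1}=2\delta_p+\beta\max_{q\in\mathcal N[p]}\varphi_q^j. \tag{8}$$
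5. **Output:** Set $\theta_p=\min\{1,\varphi_p^K-\delta_p\}$ and $\hat x_p=(1-\theta_p)z_p$. Agent $i$ outputs $\sigma_i\hat x_{S_i}$.

Step 2 takes one round, one gradient and one projection per agent and iteration. Step 3 takes at most $v-1$ rounds. So does each update (8), because each holder first maximizes over its own domain and the holders then compare results within $G_p$. The total is at most $2vK$ rounds. The outputs are in exact bipartite consensus.

## 4 Convergence Analysis

The substitution $x^i\mapsto\sigma_ix^i$, $\lambda_{(p,i,j)}\mapsto\sigma_i\lambda_{(p,i,j)}$ preserves norms and turns the algorithm into its unsigned version. We therefore take $\sigma_i=a_{ij}=1$ in all proofs. In this section Assumptions 1–3 hold and $\tau=1+\mu K$, so that $T\asymp\tau$ and $W\asymp K\tau$.

The first lemma shows that a large multiplier enters the error almost linearly.

**Lemma 2.** *For every $\Lambda$,*

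$$F(\bar X)-f^*+\langle\Lambda,B\bar X\rangle\le\frac CK\Big[\frac n\tau+\sum_e|\lambda_e|\ln\Big(1+\frac{|\lambda_e|}\tau\Big)\Big].$$

*Proof.* Write $u_i^t=x^{i,t}-x^*_{S_i}$, $\Delta_i=x^{i,t+1}-x^{i,t}$ and $r^t=BX^t$. Put $\mathcal E_t=F(X^{t+1})-f^*+\langle\Lambda,r^{t+1}\rangle$. Assumption 2 gives

$$F(X^{t+1})-f^*\le\langle\nabla F(X^t),u^{t+1}\rangle+\tfrac12|\Delta|^2-\tfrac\mu2|u^t|^2.$$

Since $Bu^{t+1}=r^{t+1}$, the variational inequality of the projection (6) gives

$$\langle\nabla F(X^t),u^{t+1}\rangle+\langle\Lambda^t+\Gamma^tr^t,r^{t+1}\rangle\le\tfrac12\sum_i\gamma_i^t\big(|u_i^t|^2-|u_i^{t+1}|^2-|\Delta_i|^2\big).$$

By (7),

$$\langle\lambda_e-\lambda_e^t-g_e^tr_e^t,\ r_e^{t+1}\rangle\le\frac{|\lambda_e^t-\lambda_e|^2-|\lambda_e^{t+1}-\lambda_e|^2}{2g_e^t}+\frac{g_e^t}2|r_e^{t+1}-r_e^t|^2.$$

By (5), $\sum_eg_e^t|r_e^{t+1}-r_e^t|^2\le\sum_i(\gamma_i^t-1)|\Delta_i|^2$. Combining these inequalities yields

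$$2w_t\mathcal E_t\le\sum_iw_t\big[(\gamma_i^t-\mu)|u_i^t|^2-\gamma_i^t|u_i^{t+1}|^2\big]+\sum_e\frac{|\lambda_e^t-\lambda_e|^2-|\lambda_e^{t+1}-\lambda_e|^2}{m_e^t}. \tag{9}$$

We sum (9) over $t<K$ and bound its two parts separately.

*Primal part.* If agent $i$ is on $J_i\le sv$ links, then

$$w_t\gamma_i^t=(1+2J_i)w_t^2+2w_t^2\sum_{e\ni i}(m_e^t-1).$$

From time $t-1$ to time $t$, the first term increases by at most $\mu w_t$. The second term starts at zero and is nondecreasing. Also $|u_i^t|^2\le4s$. Summation by parts bounds the primal part by

$$12s^2vN+16s\,w_K^2\sum_e(m_e^K-1)\le Cn+\frac{T^2}2\sum_e(m_e^K-1), \tag{10}$$

where we used $N\le vn$.

*Dual part.* Fix a link and omit its index. Put $\nu_t=2\langle\lambda,\lambda^t\rangle-|\lambda^t|^2$, so that $\nu_0=0$. The link contributes

$$\sum_{t<K}\frac{\nu_{t+1}-\nu_t}{m^t}=\frac{\nu_K}{m^K}+\sum_{t=1}^K\nu_t\Big(\frac1{m^{t-1}}-\frac1{m^t}\Big).$$

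The first term on the right is at most $\min\{|\lambda|^2,2T|\lambda|\}$.

A term of the last sum is nonzero only if $m^t>m^{t-1}$, and then $|\lambda^t|=Tm^t$. Since $|r_e^t|\le2$ and $T\ge2w_K$, we also have $m^t\le2m^{t-1}$. Such a term is therefore at most

$$(2T|\lambda|-T^2m^t)\frac{m^t-m^{t-1}}{m^{t-1}}\le4T|\lambda|\ln\frac{m^t}{m^{t-1}}-T^2(m^t-m^{t-1}).$$

These bounds telescope. After adding the link's share of (10), its total contribution is at most

$$\min\{|\lambda|^2,2T|\lambda|\}+\max_{m\ge1}\Big[4T|\lambda|\ln m-\frac{T^2}2(m-1)\Big].$$

The maximum is at most $4T|\lambda|\ln_+(8|\lambda|/T)$. Hence the total is at most $C\tau|\lambda|\ln(1+|\lambda|/\tau)$. Dividing by $2W$ and using the convexity of $F$ proves the lemma. □

**Lemma 3.** *The point $\hat x$ is feasible for (4). Moreover, there is a ranking whose loads satisfy*

$$f(\hat x)\le F(\bar X)+\frac{2v}{1-\beta}\sum_p\ell_p\delta_p+Cn\beta^K.$$

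*Proof.* The map (8) is monotone and is a $\beta$-contraction in the maximum norm. Let $\varphi^*\ge0$ be its fixed point. Since $\delta_p\le4$, we have $\varphi^1\le\varphi^0$, so the iterates decrease. Thus $\varphi=\varphi^K$ satisfies

$$\varphi_p\ge2\delta_p+\beta\max_{q\in\mathcal N[p]}\varphi_q,\qquad \varphi_p\le\varphi_p^*+C\beta^K. \tag{11}$$

Fix an agent $i$ and put $\vartheta=\max_{q\in S_i}\varphi_q/(1+\rho)$. For $p\in S_i$, (11) and the identity $\beta(1+\rho)=1-\rho$ give

$$(1-\rho)\vartheta+\delta_p\le\varphi_p-\delta_p\le(1+\rho)\vartheta-\delta_p.$$

If $\vartheta\ge1$, then $\theta_p\ge1-\rho$ for all $p\in S_i$. In this case $\hat x_{S_i}\in(\rho\mathbb B)^{S_i}\subseteq\Omega_i$.

If $\vartheta<1$, then $|\theta_p-\vartheta|\le\rho\vartheta-\delta_p$. Since $\|z_p\|\le1$ and $\|z_p-\bar x_p^i\|\le\delta_p$,

$$\|\hat x_p-(1-\vartheta)\bar x_p^i\|\le|\theta_p-\vartheta|+\delta_p\le\rho\vartheta.$$

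Hence $\hat x_{S_i}\in(1-\vartheta)\bar x^i+\vartheta(\rho\mathbb B)^{S_i}\subseteq\Omega_i$. This proves feasibility.

Next, $|\hat x_p-\bar x^i_p|\le\theta_p+\delta_p\le\varphi_p$, so Assumption 2 gives $f(\hat x)\le F(\bar X)+v\sum_p\varphi_p$. Rank the components by $\varphi^*$, with larger values higher and ties broken arbitrarily. Then $\varphi_p^*=2\delta_p/(1-\beta)$ at roots, and $\varphi_p^*-\beta\varphi^*_{\pi(p)}=2\delta_p$ elsewhere. Lemma 1(b) and (11) finish the proof. □

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 uses at most $2vK$ rounds and returns a feasible point with*

$$f(\hat x)-f^*\le C\,\frac{\Psi(1+\mu K)}K.$$

*If $\mu>0$, then also $|\hat x-x^*|^2\le C\Psi(1+\mu K)/(\mu K)$.*

*Proof.* Take the ranking of Lemma 3 and let $r=B\bar X$. For each link $e$ of component $p$, choose $\lambda_e$ in the direction of $r_e$ with norm $4v\ell_p/(1-\beta)$. The direction is arbitrary if $r_e=0$.

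Since $G_p$ is connected, $\delta_p$ is at most twice the sum of $|r_e|$ over the links of $p$. Lemma 3 therefore gives

$$f(\hat x)-f^*\le F(\bar X)-f^*+\langle\Lambda,B\bar X\rangle+Cn\beta^K.$$

Each component has at most $v^2$ links, and $\beta^K\le C/(K\tau)$ because $\tau\le2K$. By Lemma 2, the right side is at most

$$\frac CK\Big[\frac n\tau+\sum_p\ell_p\ln\Big(1+\frac{\ell_p}\tau\Big)\Big].$$

Lemma 1 bounds this by $C\Psi(\tau)/K$. The distance bound follows from feasibility and strong convexity. □

## 5 Lower Bound

**Theorem 2.** *Fix a network and domains satisfying Assumption 1, with $|V_p|\ge2$ for all $p$. Fix $\rho\in(0,1)$, $\mu\in[0,1/4]$ and $k,Q\ge1$. There is a dimension $d$ with the following property. For every randomized $k$-round oracle algorithm there is a problem satisfying Assumptions 2 and 3 on which, with probability at least $1/2$, the output $\hat x$ is infeasible or satisfies*

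$$f(\hat x)-f^*\ge c\,\frac{\Psi(1+\mu k)}k.$$

By Lemma 1, this bound with $k=2vK$ matches Theorem 1 up to a constant.

*Proof.* We hide a chain of constraints in each component. Further constraints spread the cost of missing that chain to the descendants of the component.

*Step 1: loads.* Let $\tau=1+\mu k$ and fix a ranking that attains $\Psi(\tau)$. Put $c_0=\beta/(96v)$. From the leaves upward, define

$$\ell'_p=1+\sum_{q\to p}\beta_q\ell'_q,\qquad \eta_p=c_0\min\{1,\ell_p'/\tau\},\qquad \beta_p=\beta-\eta_p>0.$$

Then $\ell_p-\ell'_p=\sum_{q\to p}[\beta(\ell_q-\ell'_q)+\eta_q\ell'_q]\ge0$. Summation gives

$$(1-\beta)\sum_p(\ell_p-\ell'_p)\le\sum_p\eta_p\ell'_p=c_0\sum_pH_\tau(\ell'_p).$$

Since $H_\tau$ is $2$-Lipschitz, it follows that

$$\sum_p\eta_p\ell'_p\ge c\,\Psi(\tau). \tag{12}$$

*Step 2: the problem.* Let $L=k+2$ and $d=1+LD$, with $D$ chosen in Step 5. Write $x_p=(y_p,\xi_p)$, where $y_p\in\mathbb R$ and $\xi_p=(\xi_{p,1},\dots,\xi_{p,L})\in(\mathbb R^D)^L$. Use the norm $\|x_p\|=|y_p|+|\xi_p|$ and the functions

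$$f_i(x_{S_i})=\sum_{p\in S_i}\Big(\frac\mu2|x_p|^2-\frac12y_p\Big).$$

These satisfy Assumption 2 on $\mathbb B^{S_i}$.

Draw independent uniform unit vectors $\omega_{p,l}\in\mathbb R^D$. Define the constants $\zeta_{p,0}=\eta_p/\sqrt L$ and $\epsilon_p=\zeta_{p,0}/(4L)$. For $1\le l\le L$, put

$$\zeta_{p,l}=\langle\omega_{p,l},\xi_{p,l}\rangle,\qquad r_{p,l}=(\zeta_{p,l-1}-\zeta_{p,l}-\epsilon_p)_+.$$

Let $R_p^{\rm o}$ and $R_p^{\rm e}$ be the Euclidean norms of $(r_{p,l})_{l\text{ odd}}$ and $(r_{p,l})_{l\text{ even}}$. Both are convex and $\sqrt2$-Lipschitz in $\xi_p$. At $\xi_p=0$ we have $R_p^{\rm e}=0$ and $R_p^{\rm o}\le\eta_p$. Put $u_p=1-\eta_p-y_p$. Let $\tilde R_p=0$ at roots and $\tilde R_p=R_p^{\rm o}$ elsewhere.

For each $p$, choose an agent $o(p)$ that holds both $p$ and $\pi(p)$. Give every other holder of $p$ the constraint

$$u_p\ge\tfrac12R_p^{\rm o}. \tag{13}$$

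Give $o(p)$ the constraint

$$u_p\ge\tfrac12R_p^{\rm e}+\beta_p\big(u_{\pi(p)}+\tfrac12\tilde R_{\pi(p)}\big), \tag{14}$$

where the term with $\beta_p$ is omitted if $p$ is a root. Let $\Omega_i$ be the subset of $\mathbb B^{S_i}$ defined by the constraints given to $i$. It is closed and convex.

By Lemma 1(a) and the definition of $\tilde R$, no agent's constraints involve both $R_p^{\rm o}$ and $R_p^{\rm e}$ for the same $p$.

*Step 3: the margin.* Suppose all components have norm at most $\rho$. Then for every $p$,

$$u_p-\tfrac12R_p^{\rm o}\ge1-\rho-2\eta_p\ge0,$$

$$u_p-\tfrac12R_p^{\rm e}\ge1-\rho-\eta_p\ge\beta_p(1+\rho),\qquad u_p+\tfrac12\tilde R_p\le1+\rho.$$

Thus (13) and (14) hold, and Assumption 3 is satisfied.

*Step 4: the cost of missing the chains.* Define $x^\circ$ by $y_p=1-\eta_p$ and $\xi_{p,l}=\zeta_{p,0}\,\omega_{p,l}$. Its components have norm $1$, and all $u_p$ and $r_{p,l}$ vanish. So $x^\circ$ is feasible.

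Every feasible $x$ has $u_p\ge0$ by (13). Since $\mu\le1/4$ and $2\le|V_p|\le v$,

$$f(x)-f^*\ge f(x)-f(x^\circ)\ge\frac12\sum_pu_p-\frac{v\mu}2\sum_p\eta_p^2. \tag{15}$$

Lemma 1(b), (13) and (14) imply

$$\sum_pu_p\ge\frac14\sum_{\text{roots}}\ell'_p(R_p^{\rm o}+R_p^{\rm e})+\frac12\sum_{\text{non-roots}}\big[\ell'_pR_p^{\rm e}+(\ell'_p-1)R_p^{\rm o}\big].$$

Adding the sum of (13) over $p$ gives $\sum_pu_p\ge\frac18\sum_p\ell'_p(R_p^{\rm o}+R_p^{\rm e})$.

Now suppose that

$$\zeta_{p,L}\le\epsilon_p/2\quad\text{for all }p. \tag{16}$$

Then $\sum_lr_{p,l}\ge\zeta_{p,0}-\zeta_{p,L}-L\epsilon_p\ge\zeta_{p,0}/2$. By the Cauchy–Schwarz inequality, $R_p^{\rm o}+R_p^{\rm e}\ge\eta_p/(2L)$. We have $L\le3k$ and $\mu\eta_p\le c_0\ell'_p/k$, so (15) and (12) give

$$f(x)-f^*\ge\Big(\frac1{96k}-\frac{vc_0}{2k}\Big)\sum_p\eta_p\ell'_p\ge\frac{c\,\Psi(\tau)}k. \tag{17}$$

*Step 5: the last directions stay hidden.* Consider a modified run of the algorithm, with the same random seed. In phase $t$, its oracles use the larger sets obtained by replacing all $r_{p,l}$ with $l>t$ by zero. By induction, the information available before phase $t$ depends only on the seed and on the $\omega_{p,l}$ with $l<t$.

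Let $r_{p,l}$, $l>t$, be a term removed from the constraints of agent $i$. The answers to $i$ in phase $t$ are independent of $\omega_{p,l-1}$ and $\omega_{p,l}$. This is immediate for $l>t+1$. For $l=t+1$, it holds because the constraints of $i$ do not involve $r_{p,t}$, by Step 2. Likewise, the output is independent of all $\omega_{p,L}$, since there are only $L-1$ phases.

If $|\xi|\le1$ and $\omega$ is an independent uniform unit vector, then $\mathbb E\langle\omega,\xi\rangle^2\le1/D$. The number of inner products just considered is bounded independently of $D$. For large $D$, Chebyshev's inequality and a union bound show that the following hold together with probability at least $3/4$:

- Every term removed from an agent's constraints vanishes at each answer that the agent receives in that phase.
- The output satisfies (16) or lies outside $\mathbb B^n$.

On this event, each answer minimizes the queried function over a superset of $\Omega_i$ and belongs to $\Omega_i$. It is therefore the true answer, and the modified run coincides with the true run. The output is then infeasible or satisfies (17). Averaging over the directions gives a fixed problem with the stated property. □

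## 6 Explicit Rates and Examples

For $\mu=0$, Lemma 1 gives $\Psi(1)\asymp n$. The optimal error is then of order $n/k$ on every network covered by Theorem 2.

For $\mu>0$, the network matters. Note that $\rho<\rho^*$ is equivalent to $b\beta^2>1$. Define

$$\psi(\tau)=\begin{cases}\tau^{-1},&\rho>\rho^*,\\ \tau^{-1}\ln(1+\tau),&\rho=\rho^*,\\ \tau^{1-\alpha},&\rho<\rho^*.\end{cases}$$

The *incidence graph* is the bipartite graph that joins each agent to the components it holds.

**Theorem 3.** *Let Assumption 1 hold and $\tau\ge1$.*

*(a) $\Psi(\tau)\le Cn\psi(\tau)$. If $\rho>\rho^*$, then $\Psi(\tau)\asymp n\psi(\tau)$.*

*(b) Let $\rho\le\rho^*$ and $h=\lfloor\ln\tau/\ln(b\beta)\rfloor$. If all $|S_i|=s$, all $|V_p|=v$, and the incidence graph has girth greater than $4h$, then $\Psi(\tau)\asymp n\psi(\tau)$.*

*Proof.* (a) Suppose first that $b\beta>1$. Fix a ranking and a nonempty set $A$ of components. At most $\min\{n,C|A|b^j\}$ components have their $j$th ancestor in $A$. Splitting the following sum where $b^j$ crosses $n/|A|$, we get

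$$\sum_{p\in A}\ell_p\le\sum_{j\ge0}\beta^j\min\{n,C|A|b^j\}\le C|A|\,(n/|A|)^{1/\alpha}.$$

Taking $A=\{p:\ell_p>x\}$ gives $|A|\le Cnx^{-\alpha}$. Therefore

$$\sum_pH_\tau(\ell_p)\le\frac n\tau+\frac{Cn}\tau\int_1^\tau x^{1-\alpha}dx+Cn\int_\tau^\infty x^{-\alpha}dx.$$

Here $\alpha>1$, and $\alpha-2$ has the sign of $\rho-\rho^*$. This proves the upper bound. If $b\beta\le1$, the same argument applies with $b$ replaced by the larger number $\beta^{-3/2}$, for which the exponent is $3$. The lower bound for $\rho>\rho^*$ is in Lemma 1.

(b) Here $b\ge2$. By the girth condition, each component has at least $b^h$ components at distance exactly $h$. It has at most $2b^h$ at smaller distance.

Put each component in a set $A$ independently with probability $b^{-h}/8$. Let $A_j$ be the set of components at distance $j$ from $A$. Then

$$\mathbb E|A_h|\ge\tfrac34(1-e^{-1/8})\,n\ge\frac n{12},\qquad \mathbb E|A_j|\le\frac{nb^{j-h}}4.$$

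Rank components nearer to $A$ higher. Each element of $A_h$ then has an ancestor in $A_j$ at $h-j$ steps, so $\sum_{p\in A_j}\ell_p\ge\beta^{h-j}|A_h|$ for $j\le h$.

For $0<x\le\tau$ we have $H_\tau(\ell)\ge(x/\tau)(\ell-x)$. Choosing $x=(b\beta)^{h-j}/6$ gives

$$\mathbb E\sum_{p\in A_j}H_\tau(\ell_p)\ge\frac{n(b\beta^2)^{h-j}}{144\,\tau}.$$

Sum over $0\le j\le h$. If $b\beta^2=1$, there are $h+1\asymp\ln(1+\tau)$ equal terms. If $b\beta^2>1$, the term $j=0$ suffices, since $(b\beta^2)^h\asymp\tau^{2-\alpha}$. □

For all $s,v\ge2$ there are finite bipartite graphs with degrees $s$ and $v$ and arbitrarily large girth [21]. Take such a graph as the incidence graph, and join agents that share a component. Theorems 1–3 then prove the table in Section 1.

For example, let the network be cubic with one component on each edge. Then $b=2$ and $\rho^*\approx0.172$. On networks of large girth, the optimal exponent is about $1.41$ for $\rho=0.1$ and $1.17$ for $\rho=0.05$. On a hexagonal torus, polynomial growth keeps the loads bounded, so the exponent is $2$ for every $\rho$.

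Theorem 2 uses oracle access, high dimension, a particular norm and exact feasibility. For $s\ge3$, the exponent $\alpha$ depends on none of these.

**Theorem 4.** *Let $s\ge3$, $\rho<\rho^*$, $0<\mu\le1/4$ and $k\ge1$. There are two quadratic programs on one network, with $d=1$ and satisfying Assumptions 1–3, with the following property. Suppose the agents know their own data completely and exchange arbitrary messages with neighbors for $k$ rounds. Then on one of the two programs their outputs $\hat x^i$ satisfy*

$$\mathbb E\sum_i|\sigma_i\hat x^i-x^*_{S_i}|^2\ge c\,n\,(1+\mu k)^{-\alpha}.$$

When $\mu k\ge1$, this matches the distance bound given by Theorems 1 and 3.

*Proof.* Let $\tau=1+\mu k$, $L=2k+2$, $\kappa=(1-\rho)/2$ and $\eta=\kappa/32$. Take a path of agents $1,\dots,L$. Agent $l$ holds $y_l$, $\xi_l$ and, if $l>1$, $\xi_{l-1}$. Its constraint is

$$1-y_l\ge\kappa|\xi_l-\xi_{l-1}|.$$

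Here $\xi_0=\pm\eta$ is a constant known only to agent $1$. Its sign distinguishes the two programs.

Let $h$ be the least integer with $(b\beta)^h\ge\tau$. Attach to each $y_l$ a tree of further $y$-components, of depth $h$. Every component at depth less than $h$ receives $v-1$ new holders, each with $s-1$ new child components. These agents impose

$$1-y_{\rm child}\ge\beta(1-y_{\rm parent}).$$

Restrict all variables to $[-1,1]$ and join agents that share a component. Let $f_i$ be $\frac\mu2|x_{S_i}|^2$ minus half the sum of the $y$-components of agent $i$. Assumptions 1–3 hold, since $\rho(1+\beta)=1-\beta$ and $\rho+2\kappa=1$. Also $n\le CLb^h\le Ck\tau^\alpha$.

Let $x^\circ$ have all $y$-components equal to $1$ and all $\xi_l=\xi_0$. It is feasible. For any feasible $x$, put $U=\sum_l|\xi_l-\xi_{l-1}|$. Each $y$-component contributes at least $(1-y)/4$ to $f(x)-f(x^\circ)$, and each $\xi_l$ contributes at least $-2\mu\eta U$. Hence

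$$f(x)-f(x^\circ)\ge\Big(\frac\kappa4(b\beta)^h-2\mu\eta L\Big)U\ge0,$$

because $L\le4k$ and $(b\beta)^h\ge\mu k$. So $x^\circ$ is the unique solution.

The agents $l\ge k+2$ are at distance greater than $k$ from agent $1$. Their outputs have the same distribution in both programs, while the optimal $\xi_l$ is $\eta$ in one and $-\eta$ in the other. In one of the programs, their total expected squared error is therefore at least $(k+1)\eta^2\ge cn\tau^{-\alpha}$. □

**Remark 1.** These trees show why bounds in terms of $|\Lambda^*|^2$, for an optimal multiplier $\Lambda^*$, cannot give Theorem 1. Take one tree of depth $h\ge1$ and let one further holder of its root impose $y\le\rho$. Keep that holder's copy at $\rho$ and set all other copies to $1$. Then $|BX|\le C$ and $F(X)\le f^*-c(b\beta)^h$. Since $F(X)+\langle\Lambda^*,BX\rangle\ge f^*$ and $n\asymp b^h$, we get $|\Lambda^*|^2/n\ge c(b\beta^2)^h$. This is unbounded when $\rho<\rho^*$.

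## 7 Conclusion

For smooth convex problems with bounded constraint sets and local domains of bounded size and overlap, a known Slater point with a uniform margin suffices for scalability. A primal-dual method with adaptive link gains, followed by local shrinking, returns a feasible point of any prescribed accuracy per component in a number of rounds independent of the network size. When all components are shared, its error $\Psi(1+\mu k)/k$ is optimal on each network in the high-dimensional oracle model. For strongly convex functions, the worst-case rate is $k^{-2}$ exactly when $\rho>\rho^*$. We have not determined the best dependence of the constants on $s$, $v$ and $\rho$.
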